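\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\def\P{\mathbb{P}}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}
\def\U{\mathcal{U}}
\def\et{\textit{et al.}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of the Finite Time Capacity Bounds for Idealized
Multi-Hop CSMA/CA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ciucu, Khalili, Jiang, Yang, and Cui bounded the throughput of a
saturated flow over $k$ wireless hops and $t$ time slots. Their main
theorem concerns an idealized CSMA/CA protocol started in steady
state. Its proof estimates each hop separately and then joins the
estimates with H\"older's inequality. We prove the theorem, in the same
model, without separating the hops. Because the CSMA/CA Markov process
is reversible, one inequality between matrix norms gives the product
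bound that independent hops would satisfy. The Aloha and CSMA/CA
theorems then follow from the same short computation. The shorter
proof also gives more: it removes a factor $k$ from the finite time
correction in both CSMA/CA bounds.
\end{abstract}

\section{Introduction}

Scaling laws for wireless networks, such as those of Gupta and
Kumar~\cite{GK}, describe very large networks observed for a very long
time. How much a given path delivers by a given deadline is a different
question. Its answer depends on how often the relays run out of data,
and hence on the correlations which the MAC protocol creates between
links.

Ciucu~\et~\cite{CKJYC} addressed this question by writing the output of
a $k$-hop path as a $(\min,+)$ convolution of the links' service
processes. They obtained lower and upper bounds on the throughput for
two random access protocols. Their Theorem~1, for Aloha, builds on
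earlier work~\cite{CHH} and uses independence over disjoint time
intervals. Their main result, Theorem~2, treats CSMA/CA, where this
independence fails. It has a proof of its own and a weaker conclusion.

We keep the setting of~\cite{CKJYC}: a saturated source, a convolution
over integer times, and the idealized CSMA/CA process in steady state.
In this setting the paper contributes the following.
\begin{enumerate}
\item[C1.] It proves the CSMA/CA theorem from a single norm inequality,
Eq.~(\ref{eq:key}). No expansion coefficients are computed, H\"older's
inequality is not applied across the hops, and CSMA/CA needs no tail
estimate of its own.

\item[C2.] It sharpens the theorem at no extra cost. The correction
terms are divided by $k$, and the upper bound is set by the slowest hop
instead of the fastest.

\item[C3.] It identifies the property of CSMA/CA on which the theorem
rests, namely \textit{reversibility}. For an arbitrary Markov generator
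the same formulas can fail, already for one hop.
\end{enumerate}

The tools are known. Replacing a convolution by a sum of exponential
moments is the standard step of Fidler's network calculus~\cite{Fidler}.
We retain it from~\cite{CKJYC}, so our argument for the Aloha lower
bound is in substance theirs. The product form and reversibility of
idealized CSMA are classical (Boorstyn~\et~\cite{BKMS},
Liew~\et~\cite{Liew}). Bounding exponential moments of Markov processes
by operator norms goes back at least to Gillman~\cite{Gillman},
Lezaud~\cite{Lezaud}, and Wu~\cite{Wu}. Products of such norms are used
for time-dependent observables by Fan~\et~\cite{FJS} and
Kachaiev~\cite{Kachaiev}. What we add is the observation that each term
of the end-to-end convolution is the integral of one time-dependent
observable along one reversible process.

We have not seen this observation in the network calculus literature.
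There, dependent hops are handled with H\"older's inequality by Ciucu
and Schmitt~\cite{CS} and by Bouillard~\et~\cite{BNS}. The martingale
method of Poloczek and Ciucu~\cite{PC} concerns a single server, and its
extension to tandems by Bouillard~\cite{Bouillard} assumes independent
servers.

Section~\ref{sec:model} recalls the model and the theorem.
Sections~\ref{sec:reduction} and~\ref{sec:mac} contain the entire proof.
Section~\ref{sec:remarks} examines the assumptions,
Section~\ref{sec:numerics} gives a numerical comparison, and
Section~\ref{sec:end} concludes.

\section{On the Cost of Separating the Hops}\label{sec:model}

\subsection{The Model}

Fix integers $k,t\geq1$ and a violation probability $0<\eps<1$. Hop $j$
offers a random amount of service $S_j(s,s')$ in the interval $(s,s']$.
In~\cite{CKJYC} the process $S_j$ is called the impulse-response of the
hop. It maps the cumulative input $A_j$ to the cumulative output
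\begin{equation*}
A_{j+1}(n)=\min_{s\in\{0,\dots,n\}}\left\{A_j(s)+S_j(s,n)\right\}~.
\end{equation*}
The source is saturated, i.e., $A_1(0)=0$ and $A_1(s)=\infty$ for
$s\geq1$. By repeated substitution, the delivered amount
$D(t)=A_{k+1}(t)$ is
\begin{equation}
D(t)=\min_{u\in\U}W_u~,\qquad
W_u=\sum_{j=1}^kS_j(u_{j-1},u_j)~,\label{eq:D}
\end{equation}
where $\U$ is the set of integer sequences $0=u_0\leq u_1\leq\dots\leq
u_k=t$. For $u\in\U$ we write $t_j=u_j-u_{j-1}$. These are $k$
nonnegative integers with sum $t$, so that
\begin{equation*}
N:=|\U|=\binom{t+k-1}{k-1}~.
\end{equation*}

The CSMA/CA model in~\cite{CKJYC} is that of Durvy~\et~\cite{DDT}. The
links, among them the hops $1,\dots,k$, are the vertices of a finite
contention graph. The set $X(s)$ of active links is a continuous-time
Markov process on the independent sets of this graph. An active link
turns off at rate $\mu>0$, and an inactive link with no active neighbor
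turns on at rate $\nu>0$. We denote the generator by $P$. The process
starts from its stationary distribution $\pi$, and an active link is
served at rate $C>0$:
\begin{equation*}
S_j(s,s')=C\int_s^{s'}1_{\{j\in X(v)\}}\,dv~.
\end{equation*}

Let $I_j$ be the diagonal matrix with entries $1_{\{j\in x\}}$. For real
$\sigma\neq0$ put
\begin{equation}
B_j(\sigma)=P+\sigma CI_j~,\qquad
r_j(\sigma)=\frac{\lambda_{\max}(B_j(\sigma))}{\sigma}~.\label{eq:r}
\end{equation}
The eigenvalues of $B_j(\sigma)$ are real (see Section~\ref{sec:csma}),
and $\lambda_{\max}$ is the largest one. This is the quantity called the
spectral radius in~\cite{CKJYC}.

\subsection{The Known Bounds}

Theorem~2 of~\cite{CKJYC} gives the following lower and upper bounds on
$D(t)/t$, each with violation probability at most $\eps$:
\begin{equation}
\lambda_t^L=\sup_{\theta>0}\left\{\min_jr_j(-k\theta)
-\frac{\log(N/\eps)}{\theta t}\right\},\qquad
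\lambda_t^U=\inf_{\theta>0}\left\{\max_jr_j(k\theta)
+\frac{\log(1/\eps)}{\theta t}\right\}.\label{eq:old}
\end{equation}
The Aloha bounds of Theorem~1 there have the same form, with
$r_j(\pm\theta)$ in place of $r_j(\pm k\theta)$.

The original derivation of Eq.~(\ref{eq:old}) has three stages. First,
the backward equations for one hop are solved in a basis of
eigenvectors, and the resulting sum of exponentials is bounded by the
largest exponential. Second, the $k$ terms of $W_u$ are separated by
H\"older's inequality, which turns $\theta$ into $k\theta$. Third, the
two tail computations for Aloha are carried out again with the new
exponents. The first stage also needs a justification that is not given
in~\cite{CKJYC}. It invokes only that the coefficients sum to one,
which is insufficient without control of their signs.

Reversibility supplies this justification. As we will see, it does so
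for $k$ hops in the same line as for one, which makes the second and
third stages unnecessary.

\section{A Common Reduction for Finite Time Capacity}\label{sec:reduction}

The only property of the MAC protocol that we use is the
\textit{product bound}
\begin{equation}
E\left[e^{\sigma W_u}\right]\leq\prod_{j=1}^ke^{\sigma r_j(\sigma)t_j}
\qquad\textrm{for all $u\in\U$ and $\sigma\neq0$}~.\label{eq:prod}
\end{equation}
In this section the $r_j$ are any functions for which it holds. For
$\theta>0$ define
\begin{equation}
\ell(\theta)=\min_jr_j(-\theta)-\frac{\log(N/\eps)}{\theta t}~,\qquad
h(\theta)=\min_jr_j(\theta)+\frac{\log(1/\eps)}{\theta t}~.\label{eq:new}
\end{equation}

\begin{lemma}{({\sc From the Product Bound to Capacity})}\label{lem}
If Eq.~(\ref{eq:prod}) holds, then for every $\theta>0$
\begin{equation}
\P\big(D(t)\leq\ell(\theta)t\big)\leq\eps~,\qquad
\P\big(D(t)\geq h(\theta)t\big)\leq\eps~.\label{eq:fixed}
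\end{equation}
Consequently,
\begin{equation}
\P\Big(D(t)<t\sup_{\theta>0}\ell(\theta)\Big)\leq\eps~,\qquad
\P\Big(D(t)>t\inf_{\theta>0}h(\theta)\Big)\leq\eps~.\label{eq:opt}
\end{equation}
\end{lemma}

{\sc Proof.}~By Eqs.~(\ref{eq:D}) and~(\ref{eq:prod}),
\begin{align*}
E\left[e^{-\theta D(t)}\right]&\leq\sum_{u\in\U}E\left[e^{-\theta W_u}\right]
\leq Ne^{-\theta t\min_jr_j(-\theta)}=\eps\,e^{-\theta\ell(\theta)t}~,\\
E\left[e^{\theta D(t)}\right]&\leq\min_{u\in\U}E\left[e^{\theta W_u}\right]
\leq e^{\theta t\min_jr_j(\theta)}=\eps\,e^{\theta h(\theta)t}~.
\end{align*}
In the second line we chose the $u$ which gives all $t$ slots to a hop
minimizing $r_j(\theta)$. Markov's inequality yields
Eq.~(\ref{eq:fixed}). Each event in Eq.~(\ref{eq:opt}) is contained in
an increasing union of events from Eq.~(\ref{eq:fixed}), taken along a
monotone optimizing sequence.~\hfill$\Box$

\section{The Product Bound for Two MAC Protocols}\label{sec:mac}

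\subsection{Aloha}

For Aloha, the expectation in Eq.~(\ref{eq:prod}) factorizes.

\begin{theorem}{({\sc Throughput Bounds under Aloha})}\label{th:aloha}
Let a saturated flow cross $k$ hops, as in Eq.~(\ref{eq:D}). Suppose
that the services over non-overlapping intervals are independent, and
that $E[e^{\sigma S_j(s,s')}]\leq e^{\sigma r_j(\sigma)(s'-s)}$ for all
$j$, all integers $0\leq s\leq s'$, and all $\sigma\neq0$. Then
Eqs.~(\ref{eq:fixed}) and~(\ref{eq:opt}) hold.
\end{theorem}

{\sc Proof.}~The $k$ terms of $W_u$ are independent, so
Eq.~(\ref{eq:prod}) holds and Lemma~\ref{lem} applies.~\hfill$\Box$

\medskip
This contains Theorem~1 of~\cite{CKJYC}, which has the same lower bound
and has $\max_j$ in place of $\min_j$ in the upper bound.

\subsection{CSMA/CA}\label{sec:csma}

For CSMA/CA the scalar factors become matrices, and we only need a norm
in which to measure them. For real functions on the state space let
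\begin{equation*}
\langle f,g\rangle=\sum_x\pi_xf(x)g(x)~,
\end{equation*}
and let $\|\cdot\|$ denote both the corresponding norm and the induced
matrix norm. The constant function $\one$ has norm $1$.

The weights $(\nu/\mu)^{|x|}$ satisfy detailed balance, because a link
is added at rate $\nu$ and removed at rate $\mu$. Hence $\pi$ is
proportional to them, and $\pi_xP_{xy}=\pi_yP_{yx}$. This says that $P$
is self-adjoint for $\langle\cdot,\cdot\rangle$. So is $B_j(\sigma)$,
which differs from $P$ by a real diagonal matrix. For $s\geq0$, the
matrix $e^{sB_j(\sigma)}$ is then self-adjoint with positive
eigenvalues, and its norm is the largest of them:
\begin{equation}
\left\|e^{sB_j(\sigma)}\right\|=e^{\sigma r_j(\sigma)s}~.\label{eq:norm}
\end{equation}

\begin{theorem}{({\sc Throughput Bounds under CSMA/CA})}\label{th:csma}
Let a saturated flow cross $k$ hops of the stationary CSMA/CA model of
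Section~\ref{sec:model}, and let $r_j$ be given by Eq.~(\ref{eq:r}).
Then Eqs.~(\ref{eq:fixed}) and~(\ref{eq:opt}) hold. In particular, the
rates in Eq.~(\ref{eq:old}) satisfy
\begin{equation*}
\P\left(D(t)<\lambda_t^Lt\right)\leq\eps~,\qquad
\P\left(D(t)>\lambda_t^Ut\right)\leq\eps~,
\end{equation*}
and equality may be included in either event whenever the corresponding
extremum is attained.
\end{theorem}

{\sc Proof.}~Fix $\sigma\neq0$, write $B_j=B_j(\sigma)$, and define
matrices $M_j(s)$ by
\begin{equation*}
M_j(s)_{xy}=E\left[e^{\sigma S_j(0,s)}1_{\{X(s)=y\}}\mid X(0)=x\right]~.
\end{equation*}
The Markov property gives $M_j(s+s')=M_j(s)M_j(s')$. Paths with at most
one jump give $M_j(s)=\mathrm{Id}+sB_j+o(s)$ as $s\downarrow0$. Thus
$M_j(s)=\lim_nM_j(s/n)^n=e^{sB_j}$, which is the Feynman--Kac formula.

Now let $u\in\U$. Summing over the states at the times
$u_0,\dots,u_k$, and using the Markov property and $X(0)\sim\pi$, we
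obtain the first equality in
\begin{equation}
E\left[e^{\sigma W_u}\right]
=\left\langle\one,\,e^{t_1B_1}\cdots e^{t_kB_k}\one\right\rangle
\leq\prod_{j=1}^k\left\|e^{t_jB_j}\right\|
=\prod_{j=1}^ke^{\sigma r_j(\sigma)t_j}~.\label{eq:key}
\end{equation}
The inequality holds because $\|\one\|=1$ and the norm is
submultiplicative, and the last equality is Eq.~(\ref{eq:norm}). This is
the product bound, so Lemma~\ref{lem} applies.

Finally, both logarithms in Eq.~(\ref{eq:old}) are positive. The first
expression in braces is therefore at most $\ell(k\theta)$, and the
second is at least $h(k\theta)$. The claims on $\lambda_t^L$ and
$\lambda_t^U$ follow from Eqs.~(\ref{eq:fixed})
and~(\ref{eq:opt}).~\hfill$\Box$

\medskip
To see what was gained, rename $k\theta$ as $\theta$ in
Eq.~(\ref{eq:old}). The lower bound becomes
\begin{equation}
\lambda_t^L=\sup_{\theta>0}\left\{\min_jr_j(-\theta)
-k\,\frac{\log(N/\eps)}{\theta t}\right\}~,\label{eq:renamed}
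\end{equation}
whose correction term is $k$ times that of $\ell(\theta)$. The same
factor appears in the upper bound.

\section{On the Assumptions}\label{sec:remarks}

The four comments below are not used in the proofs.

\subsection{Reversibility}

The proof of Theorem~\ref{th:csma} applies unchanged to any stationary,
irreducible, reversible Markov process on a finite set, with any set of
serving states for each hop. Without reversibility, even
Eq.~(\ref{eq:old}) can fail.

Take $k=1$ and $t=4$. Let a stationary process move around the cycle
$1\to2\to3\to1$ at rate $1$, with service in state $3$ only. Nothing is
delivered if the process starts in state $1$ and jumps at most once, or
starts in state $2$ and does not jump. Hence
\begin{equation*}
\P(D(4)=0)=\tfrac13\left(5e^{-4}+e^{-4}\right)=2e^{-4}~.
\end{equation*}
The dominant eigenvalue $z$ of $B_1(-\theta)$ is the root $z>-1$ of
$(z+1)^2(z+1+\theta C)=1$, so $z\to-1$ as $\theta\to\infty$. For
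$\eps=\frac32e^{-4}$, the first expression in braces in
Eq.~(\ref{eq:old}) equals $(-4z+\log\eps)/(4\theta)$, which is positive
for large $\theta$. Then $\lambda_4^L>0$ and
$\P(D(4)<4\lambda_4^L)\geq2e^{-4}>\eps$.

For a non-reversible process, one can follow Wu~\cite{Wu} and replace
$\lambda_{\max}(B_j)$ in Eq.~(\ref{eq:r}) by
$\Lambda_j=\max_{\|f\|=1}\langle f,B_jf\rangle$. Since
$\frac{d}{ds}\|e^{sB_j}f\|^2\leq2\Lambda_j\|e^{sB_j}f\|^2$,
Eq.~(\ref{eq:norm}) then holds with `$\leq$', which is all the proof
needs.

\subsection{Equality in the Violation Events}

The violation events in~\cite{CKJYC} include equality.
Theorem~\ref{th:csma} covers this convention whenever the bound is
nontrivial, i.e., when $\lambda_t^L>0$ or $\lambda_t^U<C$, respectively.
Indeed, the two expressions in Eq.~(\ref{eq:old}) are continuous in
$\theta$, and tend to $-\infty$ and $+\infty$ as $\theta\downarrow0$.
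They tend to $0$ and $C$ as $\theta\to\infty$, because
$B_j(\sigma)/|\sigma|\to\pm CI_j$ as $\sigma\to\pm\infty$. A nontrivial
extremum is thus attained.

For the trivial values, equality cannot be included in general. When
$k=1$, the variable $D(t)$ has atoms at $0$ and $Ct$. If $\eps$ is
smaller than both masses, then $\lambda_t^L=0$ and $\lambda_t^U=C$, and
both events with equality have probability above $\eps$.

\subsection{Integer Times}

As in~\cite{CKJYC}, the process $X$ runs in continuous time while the
convolution ranges over integers. Let $\widetilde D(t)$ be the minimum
in Eq.~(\ref{eq:D}) over real $u_j$ instead. In
\begin{equation*}
W_u=S_k(0,t)+\sum_{j<k}\big(S_j(0,u_j)-S_{j+1}(0,u_j)\big)~,
\end{equation*}
the $j$th summand is $C$-Lipschitz in $u_j$. Rounding the $u_j$ to
nearest integers, with ties rounded up, preserves their order and gives
\begin{equation*}
D(t)-(k-1)C/2\leq\widetilde D(t)\leq D(t)~.
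\end{equation*}
So the upper bound also holds for $\widetilde D(t)/t$, and the lower
bound holds after subtracting $(k-1)C/(2t)$.

\subsection{The Binomial Factor}

The sum over $\U$, which we kept from the original proof, produces the
best possible constant in Theorem~\ref{th:aloha}. Let every pair of a
hop and a slot independently offer service $0$ with probability
$\delta$, and $C$ otherwise. Distinct $u\in\U$ use distinct sets of $t$
such pairs. By inclusion--exclusion,
$\P(D(t)=0)=N\delta^t+O(\delta^{t+1})$ as $\delta\downarrow0$.

Suppose that $N$ in Eq.~(\ref{eq:new}) is replaced by some $0<N'<N$. For
small $\delta$ we can choose $\eps$ with
$N'\delta^t<\eps<\P(D(t)=0)$. With the exact transform
$e^{-\theta r_j(-\theta)}=\delta+(1-\delta)e^{-\theta C}$, we get
$\theta t\,\ell(\theta)\to\log\big(\eps/(N'\delta^t)\big)>0$ as
$\theta\to\infty$. Thus $\ell(\theta)>0$ for large $\theta$, and
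Eq.~(\ref{eq:fixed}) fails.

\section{Numerical Results}\label{sec:numerics}

Consider $k\geq2$ hops which all contend with each other, with the
parameters $C=1$, $\nu=\mu=0.1$, and $\eps=10^{-3}$ used
in~\cite{CKJYC}. The states are the empty set and the $k$ singletons.
Here $r_j(-\theta)=-z/\theta$, where $z$ is the unique root in
$(-\mu,0)$ of
\begin{equation*}
z+k\nu=\frac{\nu\mu}{z+\mu+\theta}+\frac{(k-1)\nu\mu}{z+\mu}~.
\end{equation*}
To check this, take the vector with entry $1$ at the empty set,
$\mu/(z+\mu+\theta)$ at $\{j\}$, and $\mu/(z+\mu)$ elsewhere. It is a
positive eigenvector of $B_j(-\theta)$ with eigenvalue $z$, so $z$ is
the largest eigenvalue by the Perron--Frobenius theorem.

\begin{table}[h]
\caption{Lower bounds on $D(t)/t$, rounded, with a nearly optimal
$\theta$ in parentheses}\label{tab}
\centering
\begin{tabular}{cc|ll}
$k$ & $t$ & Eq.~(\ref{eq:renamed}), from~\cite{CKJYC} &
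$\sup_\theta\ell(\theta)$\\ \hline
2 & $10^3$ & 0.011~~(0.50) & 0.068~~(0.15)\\
2 & $10^4$ & 0.189~~(0.049) & 0.229~~(0.032)\\
3 & $10^3$ & 0~~($\theta\to\infty$) & 0.006~~(0.50)\\
3 & $10^4$ & 0.066~~(0.11) & 0.132~~(0.049)
\end{tabular}
\end{table}

Ciucu~\et~observed that their CSMA/CA lower bound deteriorates as $k$
grows, and attributed this to the union bound. Both columns of
Table~\ref{tab} use the same sum over $\U$. The gap between them is the
part of the loss caused by separating the hops.

\section{Conclusions}\label{sec:end}

Each term of the end-to-end convolution observes one hop at a time. For
the stationary, idealized CSMA/CA process, its exponential moment is
therefore given by a product of self-adjoint matrices, and is at most
the product of their norms. This fact takes the place of independence.
It yields the CSMA/CA theorem of~\cite{CKJYC} by the same computation as
the Aloha theorem, and with the same correction terms.

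\end{document}
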